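# The Length of Oja's Flow from Random Initial Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—The weights of Oja's subspace network converge because they move along a curve of finite length. This paper asks how long that curve can be when the initial weights are random and the input spectrum is the least favorable one. For $n$ inputs, $k\le n/2$ neurons and uniformly distributed orthonormal initial weights, the answer is shown to be asymptotic to
$$\gamma_k\Big[n\arcsin\sqrt{k/n}+\sqrt{k(n-k)}-k\Big]$$
uniformly in $k$, where $\gamma_k\sqrt k$ is the mean norm of a standard Gaussian vector in $\mathbb R^k$. The same value results if the eigenvalues may be chosen after the weights are drawn, the ordered eigenbasis being fixed. The proof places the longest trajectory between two longest-path problems on a lattice. For $k=o(n/\log^2 n)$, the law extends to independent Gaussian initial weights. It also gives the sharp asymptotic maximum of the expected number of zeros in $(0,1)$ of a random determinant with $n$ rank-one monomial terms.

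## I. INTRODUCTION

A learning rule can be judged by the time it needs and by the total amount of change it makes to the connection weights. The first measure depends on the learning rate. The second does not, since it is the length of the curve traced by the weights.

Oja's rule [9] for extracting a principal subspace has the averaged form
$$\dot X=(I_n-XX^T)CX,\qquad X(0)=X_0\in\mathbb R^{n\times k},\tag{1}$$
where the symmetric matrix $C$ is the autocorrelation matrix of the input. Yan, Helmke and Moore [11] proved that the solution converges if $C$ is positive definite or $X_0$ lies in the Stiefel manifold $St(k,n)=\{X:X^TX=I_k\}$. Their proof of convergence shows that
$$L(C,X_0)=\int_0^\infty\|\dot X(t)\|_F\,dt\tag{2}$$
is finite, with unspecified constants depending on $C$ and $X_0$. They also identified the limiting subspace for almost all $X_0$. It is natural to put these two results together and ask how large (2) can be for a typical $X_0$.

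Later studies of (1) treat convergence rates [2], nonsymmetric $C$ [10], and a high-dimensional limit of a related form of the equation [7]. General theorems on path length do not settle our question. The bounds of D'Acunto and Kurdyka [3] are exponential in the dimension. Those of Gupta, Balakrishnan and Ramdas [5] use convexity or gradient-domination hypotheses which exclude the saddle points of (1).

The closest work concerns random polynomials. By the formula of Edelman and Kostlan [4], the expected number of zeros in $(0,1)$ of a polynomial with $n$ monomials and independent standard Gaussian coefficients is $L/\pi$, where $k=1$ and $X_0$ has equal coordinates. Bürgisser, Ergür and Tonelli-Cueto [1] bounded this number by $O(\sqrt n\log n)$. Jindal, Pandey, Shukla and Zisopoulos [6] proved that its maximum has order $\sqrt n$. We borrow two ideas from [6]: charging an angle to each exponent, and using widely separated exponents for the lower bound. Their upper bound adds one exponent at a time and is specific to a single vector. To our knowledge, even the order of magnitude was unknown for several neurons.

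The purpose of this paper is to find the order and the leading constant for every $k$. With several neurons there are two competing ways to gain length, by discarding a minor direction or by acquiring a principal one. The constant comes from the best way to interleave them.

Section II gives two estimates for the velocity. Section III uses them to compare the length with sums along lattice paths, and Section IV proves the main theorem. Section V treats nonorthonormal initial weights and random determinants, and Section VI concludes the paper.

## II. REPRESENTATION AND ESTIMATES OF THE VELOCITY

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $Sp(X)$ for the column space of $X$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

**Lemma 2.1** ([11, Theorem 2.1 and Corollary 2.2]): If $C$ is positive definite or $X_0\in St(k,n)$, then for all $t\ge0$
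$$X(t)=e^{Ct}X_0Y(t),\qquad Y(t)=[I_k-X_0^TX_0+X_0^Te^{2Ct}X_0]^{-1/2}U(t),$$
where $U(t)$ is orthogonal. The manifold $St(k,n)$ is invariant.

Until Section V, let $X_0\in St(k,n)$. Then $P=XX^T$ is the orthogonal projector onto $e^{Ct}Sp(X_0)$, and adding a multiple of $I_n$ to $C$ does not change the solution. The matrices $\dot X$ and $(I-P)CP$ have the same nonzero singular values, and $I-P$ projects onto $e^{-Ct}Sp(X_0)^\perp$. The problems for $k$ and $n-k$ are therefore equivalent, and we assume throughout that
$$1\le k\le l:=n-k.$$

Fix an orthonormal basis $v_1,\dots,v_n$, and let $Cv_i=\lambda_iv_i$ with $\lambda_1\ge\dots\ge\lambda_n$. Define
$$L^*(X_0)=\sup_{\lambda_1\ge\dots\ge\lambda_n}L(C,X_0).$$
This function is lower semicontinuous, and hence measurable.

Choose $\mu\in[\lambda_{k+1},\lambda_k]$ and number the eigenvectors outward from $\mu$:
$$u_i=v_{k+1-i},\quad a_i=\lambda_{k+1-i}-\mu\quad(1\le i\le k),$$
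$$w_j=v_{k+j},\quad b_j=\mu-\lambda_{k+j}\quad(1\le j\le l).$$
The *rates* $a_i$ and $b_j$ form two nonnegative nondecreasing sequences. Put $b_0=0$ and $a_{k+1}=\infty$.

Let $X_1$ and $X_2$ be the blocks of $X_0$ corresponding to the $u_i$ and the $w_j$. Assume that $X_1$ is invertible, as it is for almost all $X_0$, and set
$$Z=X_2X_1^{-1}\in\mathbb R^{l\times k},\qquad \zeta=\max(1,\|Z\|).$$
Then $Sp(X(t))$ is the graph of the matrix with entries
$$Z(t)_{ji}=e^{-(b_j+a_i)t}Z_{ji},\tag{3}$$
and its orthogonal complement is the graph of $-Z(t)^T$. Thus every statement about rows of $Z$ has a counterpart for columns, obtained by exchanging $Z,P,a$ with $Z^T,I-P,b$.

The velocity is a sum of $n$ terms of rank at most one:
$$\dot X=\sum_{i=1}^k a_i(I-P)u_iu_i^TX-\sum_{j=1}^l b_j(I-P)w_jw_j^TX.\tag{4}$$
We call these the column terms and the row terms. Define $\phi_j(t)\in[0,\pi/2)$ by $\sin\phi_j=|Pw_j|$. The $j$th row term has norm $b_j\sin\phi_j\cos\phi_j$.

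The first estimate shows that terms with comparable rates contribute little, however many there are.

**Lemma 2.2:** Let $V(t)$ be the sum of any set of terms of (4) whose rates lie in $[y,2y]$, where $y>0$. Then
$$\int_0^\infty\|V(t)\|_F\,dt\le4\sqrt k\,(1+\log\zeta).$$

*Proof:* Let $E$ project onto the span of the $w_j$ involved. The lower block of $X(t)$ is $Z(t)$ times its upper block, so (3) gives $\|EX\|\le\min(1,\zeta e^{-yt})$. The sum of the row terms has operator norm at most $2y$ times this quantity, and the same holds for the column terms. Now use $\|V\|_F\le\sqrt k\|V\|$ and
$$\int_0^\infty y\min(1,\zeta e^{-yt})\,dt=1+\log\zeta.\tag{5}$$
$\Box$

Taking $\mu$ at the midpoint of the gap and covering the rates by dyadic intervals gives an explicit bound for (2).

**Corollary 2.1:** If $\lambda_k>\lambda_{k+1}$, then
$$L(C,X_0)\le4\sqrt k\,(1+\log\zeta)\Big(2+\log_2\frac{\lambda_1-\lambda_n}{\lambda_k-\lambda_{k+1}}\Big).$$

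This bound is unbounded over the set of spectra, so we also need a precise estimate for a single term. For $0\le p\le k$ and $0\le q<j$, define $\rho_j(p,q)\ge0$ by
$$\rho_j(p,q)^2=\min_{c\in\mathbb R^q}\Big\{|c|^2+\sum_{i\le p}\Big(Z_{ji}-\sum_{s\le q}c_sZ_{si}\Big)^2\Big\}.\tag{6}$$
It is nondecreasing in $p$, nonincreasing in $q$, and at most $\zeta$.

To interpret it, let $z$ be row $j$ of $Z(t)$ and let $Z'$ consist of the other rows. Since $\sin^2\phi_j=z(I+Z(t)^TZ(t))^{-1}z^T$, the Sherman–Morrison formula and least squares give
$$\tan^2\phi_j=z(I+Z'^TZ')^{-1}z^T=\min_c\{|c|^2+|z-c^TZ'|^2\}.\tag{7}$$
Hence $\rho_j(p,q)$ is the value of $\tan\phi_j$ for the submatrix of $Z$ with columns $1,\dots,p$ and rows $1,\dots,q,j$.

Finally, put
$$f(\rho)=\begin{cases}\arctan\rho,&0\le\rho\le1,\\ \frac\pi4+\frac12\log\rho,&\rho\ge1.\end{cases}$$
This function is increasing and 1-Lipschitz, and $f(\rho_j(p,q))\le1+\log\zeta$.

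**Lemma 2.3:** If $b_j>b_q$ and $a_{p+1}>0$, then
$$\int_0^\infty b_j\sin\phi_j\cos\phi_j\,dt\le\frac{b_j}{b_j-b_q}f(\rho_j(p,q))+\frac{b_j}{a_{p+1}}f(2\zeta^2).$$

*Proof:* Write $\rho=\rho_j(p,q)$, let $c$ attain the minimum in (6), and put $r_i=Z_{ji}-\sum_{s\le q}c_sZ_{si}$ for all $i\le k$. As $|c|\le\rho\le\zeta$, we have $|r|\le\|Z\|\sqrt{1+|c|^2}\le2\zeta^2$.

In (7), use the coefficients $e^{-(b_j-b_s)t}c_s$ for $s\le q$, and zero for the other rows. The $i$th residual is then $e^{-(b_j+a_i)t}r_i$. Separating $i\le p$ from $i>p$ gives
$$\tan\phi_j(t)\le\rho e^{-(b_j-b_q)t}+2\zeta^2e^{-a_{p+1}t},\tag{8}$$
where the last term is absent if $p=k$.

Let $h(s)=s/(1+s^2)$ for $0\le s\le1$ and $h(s)=1/2$ for $s\ge1$. Then $\sin\phi\cos\phi\le h(\tan\phi)$. Moreover, $h$ is nondecreasing and concave with $h(0)=0$, so it is subadditive. Apply $h$ to (8) and integrate, using $\int_0^\infty h(\rho e^{-yt})\,dt=f(\rho)/y$. $\Box$

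## III. LENGTH AND LATTICE PATHS

In this section, $L^*(X_0)$ is bounded on both sides by quantities that involve no eigenvalues. No randomness is used.

A *path* $\Gamma$ goes from $(0,0)$ to $(k,l)$ in $n$ steps. Each step is a *row edge* $(p,j-1)\to(p,j)$ or a *column edge* $(i-1,q)\to(i,q)$. Merging the sequences $a$ and $b$ in nondecreasing order defines a path, with one column edge for each $a_i$ and one row edge for each $b_j$.

Let $N_m=\lfloor7m^{2/3}\rfloor$. The row edge $e$ ending at $(p,j)$ receives two weights,
$$\theta(e)=\arctan\rho_j(p,j-1),$$
$$\omega(e)=f\Big(\rho_j\big(\min(k,p+N_{p+j}),\ \max(0,j-N_{p+j})\big)\Big).$$
The weights of column edges are defined in the same way from $Z^T$.

**Proposition 3.1:** Given a path $\Gamma$ and $R>1$, let $C_R$ be the matrix with $\mu=0$ for which the $m$th edge of $\Gamma$ has rate $R^m$. Then the corresponding solutions satisfy
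$$\liminf_{R\to\infty}\int_0^\infty\|\dot X\|\,dt\ge\sum_{e\in\Gamma}\theta(e).$$
In particular, $L^*(X_0)\ge\max_\Gamma\sum_{e\in\Gamma}\theta(e)$.

*Proof:* Since $\dot X=(I-P)\dot X$,
$$\Big|\frac d{dt}\sin^2\phi_j\Big|=2|w_j^T\dot XX^Tw_j|\le2\|\dot X\|\sin\phi_j\cos\phi_j.$$
Thus the change of $\phi_j$ on a time interval is at most the integral of $\|\dot X\|$ over it.

Put $t_m=R^{-m-1/2}$ for $0\le m\le n$. As $R\to\infty$, the product $R^st_m$ tends to $0$ if $s\le m$ and to $\infty$ if $s>m$. If $\Gamma$ reaches $(p,q)$ after $m$ steps, then $Z(t_m)$ therefore tends to the leading $q\times p$ block of $Z$, padded with zeros.

Suppose that the $m$th edge $e$ is the row edge ending at $(p,j)$. By (7), $\phi_j(t_m)\to\theta(e)$ and $\phi_j(t_{m-1})\to0$. Column edges behave in the same way. Summing over the intervals $[t_m,t_{m-1}]$ proves the claim. $\Box$

**Proposition 3.2:** There holds
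$$L^*(X_0)\le\max_\Gamma\sum_{e\in\Gamma}\omega(e)+O\big(\sqrt k\,n^{1/3}(1+\log\zeta)\log n\big).$$

*Proof:* Fix a spectrum. Let $y_1\le\dots\le y_n$ be its merged rates, put $y_0=0$, and let $\Gamma$ be the associated path. For $0\le\nu\le\lceil n^{1/3}\rceil$, put $m_\nu=\min(\nu^3,n)$ and let $(p_\nu,q_\nu)$ be the vertex reached after $m_\nu$ steps. We apply the triangle inequality to (4), ignoring terms of rate zero.

First take the terms whose rates lie in $[y_{m_\nu}/n,\;ny_{m_\nu}]$ for some $\nu$. They can be divided into $O(n^{1/3}\log n)$ sets of the kind considered in Lemma 2.2. Their total contribution is within the stated error.

Next take a remaining row term. Let its edge $e$ end at $(p,j)$, put $m=p+j$, and choose $\nu$ with $m_\nu<m\le m_{\nu+1}$. Since $b_j=y_m$ lies in none of the above intervals,
$$b_{q_\nu}\le y_{m_\nu}\le b_j/n,\qquad a_{p_{\nu+1}+1}\ge y_{m_{\nu+1}}\ge nb_j.$$
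By Lemma 2.3, this term contributes at most
$$f(\rho_j(p_{\nu+1},q_\nu))+O((1+\log\zeta)/n).$$
Now $m_{\nu+1}-m_\nu\le\max(1,7\nu^2)\le N_m$, so $p_{\nu+1}\le p+N_m$ and $q_\nu\ge j-N_m$. By monotonicity, the first summand is at most $\omega(e)$. The remaining column terms are treated likewise, and summation completes the proof. $\Box$

## IV. RANDOM INITIAL VALUES ON THE STIEFEL MANIFOLD

Let $X_0$ now be uniformly distributed on $St(k,n)$. Denote by $\chi_d$ the norm of a standard Gaussian vector in $\mathbb R^d$, with $\chi_0=0$. In a quotient, the two such variables are independent. We use the standard facts
$$d-1\le(\mathbb E\chi_d)^2\le d,\qquad \Pr(|\chi_d-\sqrt d|>1+s)\le2e^{-s^2/2},\tag{9}$$
as well as $d^{-1/2}\le\mathbb E\chi_d^{-1}\le(d-2)^{-1/2}$ for $d\ge3$. Put
$$\gamma_k=\mathbb E\chi_k/\sqrt k.$$
These numbers are bounded away from zero and equal $1-O(1/k)$.

Call a random matrix *Cauchy* if its graph is a uniformly distributed subspace. Thus $Z$ is Cauchy. The consistency and independence properties below are of a classical type going back to Hua; see [8]. We include the short proof.

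**Lemma 4.1:**

1) $\rho_j(p,q)$ has the law of $\chi_p/\chi_{q+1}$, and likewise for $Z^T$.
2) The weights $\theta(e)$ along a fixed path are independent.
3) $\mathbb E(1+\log\zeta)^2=O(\log^2n)$.

*Proof:* Passing to orthogonal complements shows that $Z^T$ is Cauchy. Deleting row $j$ of $Z$ projects its graph onto $w_j^\perp$. The orthogonal maps fixing $w_j$ preserve the law of the graph and the angle $\phi_j(0)$, and they act transitively on the $k$-dimensional subspaces of $w_j^\perp$. Hence the smaller matrix is Cauchy and independent of $\phi_j(0)$. The same applies to columns. Removing the edges of a path from the last to the first proves 2).

It also follows that every submatrix of $Z$ is Cauchy. By rotation invariance, $\tan\phi_j(0)$ has the law of $\chi_k/\chi_l$. Applying this to the submatrix described after (7) gives 1).

In particular, each entry of $Z$ is a standard Cauchy variable. Since $\|Z\|\le n\max|Z_{ji}|$, we get $\Pr(\zeta>s)\le n^3/s$, which implies 3). $\Box$

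The mean of a longest-path sum will be described by the symmetric continuous function on the closed quadrant given by
$$\Phi(p,q)=(p+q)\arctan\sqrt{p/q}+\sqrt{pq}-p,\qquad 0\le p\le q,$$
with $\Phi(0,0)=0$.

**Lemma 4.2:**

1) If $0<p\le q$, then $\partial_q\Phi=\arctan\sqrt{p/q}$.
2) For all $p\ge0$ and $j\ge1$, $\Phi(p,j)-\Phi(p,j-1)\ge f(\sqrt{p/j})$.
3) $\sqrt{kl}\le\Phi(k,l)=2\sqrt{kn}+O(k)$.

*Proof:* Put $\rho=\sqrt{p/q}$. Differentiation gives $\partial_q\Phi=\arctan\rho$ for $\rho\le1$, and
$$\partial_q\Phi=\arctan(1/\rho)+\rho-1\qquad\text{for }\rho\ge1.$$
The last expression equals $\pi/4$ at $\rho=1$ and has derivative $\rho^2/(1+\rho^2)\ge1/(2\rho)$. Thus $\partial_q\Phi\ge f(\rho)$ everywhere. Integration over $q\in[j-1,j]$ gives 2).

For 3), take $\rho=\sqrt{k/l}$ and write
$$\Phi(k,l)/\sqrt{kl}=(\rho+\rho^{-1})\arctan\rho+1-\rho.$$
The first summand lies between $1$ and $1+\rho^2$. $\Box$

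We can now state the main result. Set
$$\Lambda=\gamma_k\Phi(k,l)=\gamma_k\Big[n\arcsin\sqrt{k/n}+\sqrt{k(n-k)}-k\Big],\qquad\epsilon_n=n^{-1/12}\log n.$$

**Theorem 4.1:** Let $1\le k\le n/2$, and let $X_0$ be uniformly distributed on $St(k,n)$. Then

1) $\displaystyle\sup_{C=C^T}\mathbb E\,L(C,X_0)=(1+O(\epsilon_n))\Lambda$;
2) $\mathbb E\,|L^*(X_0)-\Lambda|=O(\epsilon_n\Lambda)$.

*Proof:* By rotation invariance, the supremum in 1) may be restricted to matrices with our fixed ordered eigenbasis. By Lemma 4.2, $\Lambda$ has order $\sqrt{kn}$. Up to a factor $1+O(\epsilon_n)$, it equals $2\gamma_k\sqrt{kn}$ if $k\le n^{5/6}$, and $\Phi(k,l)$ if $k>n^{5/6}$.

The error in Proposition 3.2 has mean $O(\sqrt k\,n^{1/3}\log^2n)=O(\epsilon_n\Lambda)$. For the upper bound it therefore suffices to estimate the mean of
$$\Omega=\max_\Gamma\sum_{e\in\Gamma}\omega(e).$$
Recall that each weight is at most $1+\log\zeta$.

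*Upper bound for $k\le n^{5/6}$.* Fix a sufficiently large absolute constant $j_0$. A row edge ending at $(p,j)$ with $j\ge k+j_0$ has $N_{p+j}\le12j^{2/3}$. Hence
$$\omega(e)\le\rho_j\big(k,\ j-\lfloor12j^{2/3}\rfloor\big).$$
The right side does not depend on the path. By Lemma 4.1, its mean is at most $\gamma_k\sqrt k\,(j^{-1/2}+O(j^{-5/6}))$. A path has one row edge for each $j$, and at most $2k+j_0$ of its edges are not covered by this estimate. Consequently,
$$\mathbb E\Omega\le2\gamma_k\sqrt{kn}+O(\sqrt k\,n^{1/6}+k\log n)=(1+O(\epsilon_n))\Lambda.$$

*Upper bound for $k>n^{5/6}$.* Put $N=7n^{2/3}$ and consider a row edge ending at $(p,j)$ with $j\ge16N$. By Lemma 4.1 and (9), outside an event of probability $O(e^{-N/3})$, the argument of $f$ in $\omega(e)$ is at most
$$\frac{\sqrt p+2\sqrt N}{\sqrt j-2\sqrt N}\le\sqrt{\frac pj}+\frac{8\sqrt{nN}}j.$$
Since $f$ is 1-Lipschitz, Lemma 4.2 then gives
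$$\omega(e)\le\Phi(p,j)-\Phi(p,j-1)+8\sqrt{nN}/j.$$
These inequalities and their counterparts for columns hold simultaneously, except on an event of probability $O(n^2e^{-N/3})$.

At most $32N$ edges of a path are not covered. The increments of $\Phi$ along a path are nonnegative and add up to $\Phi(k,l)$. Outside the exceptional event, we obtain
$$\Omega\le\Phi(k,l)+O(n^{5/6}\log n)+32N(1+\log\zeta).$$
As $\Omega\le n(1+\log\zeta)$ always, the Cauchy–Schwarz inequality shows that the exceptional event adds $O(1)$ to the mean. Again $\mathbb E\Omega\le(1+O(\epsilon_n))\Lambda$.

*Lower bound.* Let $S$ be the sum of the weights $\theta(e)$ along the path
$$(0,0),(1,0),(1,1),(2,1),(2,2),\dots,(k,k),(k,k+1),\dots,(k,l).\tag{10}$$
Proposition 3.1 and Fatou's lemma give
$$S\le L^*(X_0),\qquad\mathbb ES\le\sup_C\mathbb EL(C,X_0)\le\mathbb EL^*(X_0).\tag{11}$$

For the row edge ending at $(p,j)$, the weight $\theta(e)$ has the law of $\arctan(\chi_p/\chi_j)$. By (9), the pair $(\chi_p,\chi_j)$ has bounded mean square distance from $(\sqrt p,\sqrt j)$. The angle between nonzero vectors $x$ and $y$ is at most $\pi|x-y|/|y|$. Therefore
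$$\mathbb E\big(\theta(e)-\arctan\sqrt{p/j}\big)^2=O(1/(p+j)),\tag{12}$$
and similarly for columns.

It follows that the first $2k$ edges of (10) have total mean $k\pi/2+O(\sqrt k)$, where $k\pi/2=\Phi(k,k)$. By Lemma 4.2, part 1), the other edges have total mean $\Phi(k,l)-\Phi(k,k)+O(\sqrt n)$. Thus $\mathbb ES=\Phi(k,l)+O(\sqrt n)$, which suffices for $k>n^{5/6}$.

For $k\le n^{5/6}$, keep only the row edges with $j\ge k+4$ and use $\arctan\rho\ge\rho-\rho^3/3$. Since $\mathbb E(\chi_k/\chi_j)^3=O((k/j)^{3/2})$ for these $j$,
$$\mathbb ES\ge\sum_{j=k+4}^l\Big(\gamma_k\sqrt{k/j}-O\big((k/j)^{3/2}\big)\Big)\ge2\gamma_k\sqrt{kn}-O(k).$$

In both ranges, the three means in (11) therefore equal $(1+O(\epsilon_n))\Lambda$. This proves 1).

Finally, independence and (12) give $\operatorname{Var}S=O(\log n)$. Since $L^*\ge S$,
$$\mathbb E|L^*-\Lambda|\le(\mathbb EL^*-\mathbb ES)+\sqrt{\operatorname{Var}S}+|\mathbb ES-\Lambda|=O(\epsilon_n\Lambda),$$
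which proves 2). $\Box$

**Remark 4.1:** The flow traverses (10) backward. It first discards the $n-2k$ weakest directions one at a time, and then alternates between discarding a minor direction and acquiring a principal one. Many separate time scales are necessary. By Corollary 2.1, a mean length of order $\Lambda$ forces the relative gap $(\lambda_k-\lambda_{k+1})/(\lambda_1-\lambda_n)$ to be exponentially small in $\sqrt n/\log n$.

## V. NONORTHONORMAL INITIAL VALUES AND RANDOM DETERMINANTS

For positive definite $C$, the flow makes weights of full column rank orthonormal by itself. The next result bounds the effect of this process on the length, uniformly in the eigenvalues.

**Theorem 5.1:** Let $C$ be positive definite, and let $X_0\in\mathbb R^{n\times k}$ have an invertible block $X_1$. Put
$$Q=X_0(X_0^TX_0)^{-1/2},\qquad\sigma=\max(1,\|X_0\|),\qquad\kappa=\sigma\|X_1^{-1}\|.$$
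Then
$$|L(C,X_0)-L(C,Q)|=O\big(\sigma^3k(1+\log\kappa)\big).$$

*Proof:* See the Appendix.

**Corollary 5.1:** Fix $\tau>0$, and let $X_0$ have independent $N(0,\tau^2/n)$ entries. If $n\to\infty$ and $k=o(n/\log^2n)$, then
$$\frac1{2\gamma_k\sqrt{kn}}\ \sup_{\lambda_1\ge\dots\ge\lambda_n>0}L(C,X_0)\longrightarrow1\quad\text{in mean}.$$

*Proof:* The matrix $Q$ is uniformly distributed, and restricting to positive eigenvalues does not change $L^*(Q)$. By the standard bound for the norm of a Gaussian matrix, each moment of $\sigma$ is bounded uniformly in $n$ and $k$. Each row of $X_1^{-1}$ has norm distributed as $\sqrt n/(\tau\chi_1)$. Hence the error in Theorem 5.1 has mean $O(k\log n)=o(\sqrt{kn})$, with a constant depending on $\tau$. Apply Theorem 4.1 and Lemma 4.2, part 3). $\Box$

We next turn to a matrix version of the question studied in [1] and [6]. Let $A$ and $B$ be independent $n\times k$ matrices with independent standard Gaussian entries. For integers $0\le d_1\le\dots\le d_n$, put
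$$D(x)=\det\big(A^T\operatorname{diag}(x^{d_1},\dots,x^{d_n})B\big).$$
This polynomial can have as many as $\binom nk$ monomials.

**Theorem 5.2:** For $1\le k\le n/2$,
$$\sup_{d_1,\dots,d_n}\mathbb E\,\#\{x\in(0,1):D(x)=0\}=(1+O(\epsilon_n))\,\Lambda/\pi.$$

*Proof:* See the Appendix.

Two examples illustrate the ends of the range of $k$.

**Example 1:** For one neuron, $\gamma_1=\sqrt{2/\pi}$, so the largest mean length is asymptotic to $\sqrt{8n/\pi}$. For two neurons it is asymptotic to $\sqrt{2\pi n}$. In both cases, the distance between the initial and final weights stays bounded.

**Example 2:** Let $n=2k$. The largest mean length is asymptotic to $\pi n/4$, although the endpoints are at most $\sqrt{2n}$ apart. The largest expected number of zeros of $D$ in $(0,1)$ is asymptotic to $n/4$. The alternation in (10) matters here. If all the minor directions are discarded first, the mean sum of the angles is only asymptotic to
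$$\int_0^k\arctan\sqrt{k/q}\;dq=n/2.$$

## VI. CONCLUSIONS

We have studied the total change of the weights under Oja's flow from a random start, with the following results.

1) Over all input spectra, the largest mean length has order $\sqrt{k(n-k)}$, the square root of the dimension of the Grassmann manifold. Its leading constant was determined for every $k$.
2) Choosing the eigenvalues with knowledge of the initial weights gives no gain to first order.
3) Spectra that attain the maximum asymptotically were described.
4) The law was extended to independent Gaussian initial weights when $k=o(n/\log^2n)$.
5) The same constant, divided by $\pi$, gives the maximal expected number of zeros in $(0,1)$ of the associated random determinants.

No attempt was made to optimize the error exponent $1/12$. The leading constant for nonorthonormal initial weights with $k$ proportional to $n$ remains open.

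## APPENDIX

*Proof of Theorem 5.1:* Take $\mu=\lambda_k>0$. Let $P(t)$ be the orthogonal projector onto $Sp(X(t))$, and put
$$T=P-XX^T,\qquad s(t)=\|(I-P)CP\|_F.$$
The solution starting at $Q$ has the same $P(t)$ and the same $Z$. Thus $L(C,Q)=\int_0^\infty s\,dt$, and $\zeta\le\kappa$.

By Lemma 2.1, $\|Y\|\le1$ and
$$I-X^TX=Y^T(I-X_0^TX_0)Y.\tag{13}$$
Hence $\|X\|\le\sigma$ and $\|T\|=\|I-X^TX\|\le\sigma^2\|Y\|^2$. The upper block of the identity $X=e^{Ct}X_0Y$ gives $\|Y\|\le\kappa e^{-\mu t}$. Consequently,
$$\|T\|\le\sigma^2\min(1,\kappa e^{-\mu t}).\tag{14}$$

Equation (13) also gives $Te^{Ct}X_0=XY^T(I-X_0^TX_0)$, which has norm at most $\sigma^3$. The $i$th column of $e^{Ct}X_0X_1^{-1}$ is $e^{(\mu+a_i)t}u_i$ plus a vector of norm at most $\kappa e^{\mu t}$. Applying $T$ to this column and using (14) yields
$$|Tu_i|\le\sigma^2\min\big(1,\,2\kappa^2e^{-(\mu+a_i)t}\big).\tag{15}$$

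Now $\dot X=(I-P)CX+TCX$, and each singular value of $X$ differs from $1$ by at most $\|T\|$. It follows that
$$\big|\,\|\dot X\|_F-s\,\big|\le s\|T\|+\sigma\|TC\|_F.\tag{16}$$
The eigenvalues $\lambda_{k+1},\dots,\lambda_n$ and the rates $b_j$ all lie in $[0,\mu]$. Therefore
$$s\le\mu\sqrt k+\sum_{i=1}^k a_i\min(1,\kappa e^{-a_it}),$$
$$\|TC\|_F\le\mu\sqrt k\,\|T\|+\sum_{i=1}^k(\mu+a_i)|Tu_i|.$$
Insert these bounds, together with (14) and (15), into (16). Integrating each term by (5) gives $O(\sigma^3k(1+\log\kappa))$. $\Box$

*Proof of Theorem 5.2:* We use the following formula from [4]. If $\eta(t)$ is a smooth curve on the unit sphere and $g$ is a standard Gaussian vector, then the expected number of zeros of $g^T\eta(t)$ is the length of $\eta$ divided by $\pi$.

For $V\in\mathbb R^{n\times k}$, define the norm
$$\|V\|_G=\sqrt{\pi/2}\;\mathbb E|Vz|,$$
where $z$ is standard Gaussian in $\mathbb R^k$. We claim that every fixed smooth curve in $St(k,n)$ with $X^T\dot X=0$ satisfies
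$$\mathbb E\,\#\{t:\det(A^TX(t))=0\}=\frac1\pi\int\|\dot X\|_G\,dt.\tag{17}$$

For $k=1$, this is the cited formula. For $k\ge2$, write $A=[g\ \ A']$ and $M(t)=A'^TX(t)$. The map $(t,A')\mapsto M(t)$ is a submersion, and the rank-deficient $(k-1)\times k$ matrices have codimension two. Almost surely, therefore, $M(t)$ has rank $k-1$ for every $t$. Let $\xi(t)$ be a smooth unit vector spanning its kernel. The determinant in (17) vanishes exactly when $g^TX\xi=0$, so we need the mean speed of $\eta=X\xi$.

Differentiating $M\xi=0$ and using $\dot\xi\perp\xi$ gives
$$|\dot\eta|^2=|\dot X\xi|^2+y^T(MM^T)^{-1}y,\qquad y=A'^T\dot X\xi.$$
At a fixed time, $M$ is a standard Gaussian matrix. It is independent of $A'^T\dot X$ because $X^T\dot X=0$. Given $M$, the vector $y$ is thus centered Gaussian with covariance $|\dot X\xi|^2I_{k-1}$. Moreover, the line spanned by $\xi$ is uniformly distributed and independent of $MM^T$. Hence $\mathbb E|\dot\eta|=c_k\|\dot X\|_G$, where $c_k$ depends only on $k$.

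To find $c_k$, take $X(t)=[v_1\cos t+v_{k+1}\sin t,\ v_2,\dots,v_k]$. Then $\|\dot X\|_G=1$, and the determinant almost surely has one zero in $[0,\pi)$. Thus $c_k=1$, which proves (17).

Now put $x=e^{-t}$, $C=-\operatorname{diag}(d_1,\dots,d_n)$ and $X_0=B(B^TB)^{-1/2}$. By Lemma 2.1, $D(x)$ vanishes exactly when $\det(A^TX(t))$ does. Conditioning on $B$ and applying (17), we find that the expected number of zeros is
$$\frac1\pi\,\mathbb E\int_0^\infty\|\dot X\|_G\,dt.$$

Finally,
$$\|V\|\le\|V\|_G\le\sqrt{\pi/2}\,\|V\|_F,$$
with equality on the left when $V$ has rank one. Proposition 3.1 therefore bounds the length in the norm $\|\cdot\|_G$ from below. Proposition 3.2 holds for this norm too, since the single terms keep their norms and only the constant in Lemma 2.2 changes. For integer $R$, the eigenvalues of $C_R-R^nI_n$ are nonpositive integers, so these matrices give admissible exponents. The proof of Theorem 4.1 now applies without change. $\Box$
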